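# Delaunay-based derivative-free optimization of Hölder functions: sharp smoothed complexity exponents for finite-dimensional perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimizing an $\alpha$-Hölder function, $0<\alpha\le1$, to accuracy $\varepsilon$ over a polytope in $\mathbb R^n$ takes of order $\varepsilon^{-D}$ function evaluations in the worst case, where $D=n/\alpha$. We determine how far this exponent can fall when a small random function with $m$ degrees of freedom is added to the objective. The random parameter is assumed to lie in a compact set of box dimension at most $m$, and the perturbation to be a Lipschitz function of it in the Hölder seminorm. Among all such perturbations, the smallest exponent of the expected number of evaluations is exactly $D^2/(D+m)$. Among random linear combinations of $m$ fixed functions, it is the same for $m\ge D$, and is $D-m/2$ for $m\le D$. Thus, for Lipschitz functions, of order $n^2$ random parameters are necessary and sufficient for an exponent that is bounded in $n$; the constants still depend on $n$. The lower bounds hold for all randomized algorithms, and are obtained from optimal transport. The upper bounds are attained by a Delaunay-based response surface method that is given only $\alpha$ and a Hölder bound. For every admissible perturbation, this method is within a factor $O(\log^2(1/\varepsilon))$ of the best possible.

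**Keywords** Derivative-free optimization · Smoothed analysis · Delaunay triangulation · Near-optimality dimension · Optimal transport

## 1 Introduction

This paper studies the number of function evaluations needed to minimize a nonconvex, possibly nondifferentiable function under linear constraints, after the function has been slightly perturbed at random:

$$\text{minimize } h(x)=f(x)+g_a(x)\ \text{ with } x\in L=\{x\in\mathbb R^n \mid Ax\le b\}. \tag{1}$$

Here $L$ is bounded and has nonempty interior, $f$ is an arbitrary $\alpha$-Hölder function with $0<\alpha\le1$, and the parameter $a$ is drawn after $f$ has been fixed. Throughout, $D=n/\alpha$.

Response Surface Methods choose each evaluation by balancing an interpolant of the available data against a model of its uncertainty. Beyhaghi, Cavaglieri and Bewley [5] built such a model on a Delaunay triangulation, and proved convergence for functions with bounded Hessian. They also observed rapid convergence on a Weierstrass function, to which their proofs do not apply. No worst-case theorem can explain behavior of this kind, since every method needs of order $\varepsilon^{-D}$ evaluations on some Hölder function, as many as a grid search [18].

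Instance-dependent bounds show which functions are hard. The cost of methods descending from that of Piyavskii [21] is governed by the size of the near-optimal sets, often summarized by the near-optimality dimension [17]. When the answer must be certified, there are corresponding lower bounds [2,25]. These results do not say how robust the hard functions are.

Average-case analysis gives much smaller costs. For example, $O(\log^2(1/\varepsilon))$ evaluations suffice for Brownian motion [14]; see also [6]. In that model, however, the whole objective is random, with infinitely many independent degrees of freedom.

Smoothed analysis [23] lies between these two models: an adversary chooses the problem, and a small perturbation follows. In discrete optimization it rests on isolation lemmas [3,16], and the amount of randomness that isolation requires was studied in [9]. In continuous optimization, a generic linear term is known to remove degeneracy from smooth problems [24], and near-maximizers of Gaussian processes with a drift are studied in [20]. Cortild and Cartis [10] obtain smoothed bounds for several classical algorithms, and list the extension to more general nonconvex settings as an open direction.

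The present work finds the exact trade-off between the dimension $m$ of the perturbation and the exponent of the smoothed cost. For perturbations that are Lipschitz in the parameter (Definition 1), the smallest possible exponent is

$$\frac{D^2}{D+m}. \tag{2}$$

For linear combinations of $m$ fixed functions, each parameter can remove $1/2$ from the exponent until $m$ reaches $D$, and (2) applies thereafter. In particular, no finite-dimensional perturbation makes the cost subpolynomial. For Lipschitz functions, a random linear term gives the exponent $n/2$, and smooth perturbations can do no better. Reaching the exponent $1$ takes exactly $n^2-n$ parameters. We regard the bound for a random linear term as folklore; to our knowledge, neither half of the general law (2) was known.

The main difficulty is the lower bound, which requires a single function that remains hard over a continuum of perturbations with no assumed geometry. We use an optimal transport potential. Its near-optimal sets are estimated by resampling the optimal coupling one scale at a time. The resulting information bound becomes sharp after it is summed over all accuracies.

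The paper is organized in the following way. Section 2 defines the model. Section 3 adapts the method of [5] to Hölder functions, and reduces both its cost and the optimal cost to an expected volume. Section 4 bounds this volume from below for every perturbation. Section 5 constructs perturbations for which that bound is attained. The complexity theorems are stated and proved in Sect. 6, and Sect. 7 concludes.

## 2 Perturbations and smoothed complexity

We scale $L$ to have diameter at most $1$, and denote by $\lambda$ the uniform probability measure on $L$. Lebesgue measure is denoted by $|\cdot|$, and $\log$ is taken in base $2$. The Hölder seminorm is

$$[f]=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|^{\alpha}}.$$

A metric or pseudometric space has **dimension at most** $m$ if it can be covered by at most $r^{-m-o(1)}$ balls of radius $r$ as $r\to0$.

**Definition 1** A **perturbation** consists of a compact metric space $(\Omega,d)$, a Borel probability measure $\nu$ on $\Omega$, and a continuous function $(x,a)\mapsto g_a(x)$ on $L\times\Omega$ such that, for some constant $B_0\ge1$,

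$$[g_a]\le\tfrac12,\qquad [g_a-g_{a'}]\le B_0\,d(a,a')\qquad\text{for all } a,a'\in\Omega. \tag{3}$$

It has **dimension at most** $m$ if $\Omega$ does. It is **linear with $m$ parameters** if $\Omega\subset\mathbb R^m$, with the Euclidean metric, and $g_a(x)=a^T\Phi(x)$ for an $\alpha$-Hölder map $\Phi:L\to\mathbb R^m$.

The law $\nu$ is arbitrary. Some regularity in $a$ is needed for the question to make sense, since one real number can encode infinitely many.

**Definition 2** An **algorithm** chooses points of $L$ one after another, by measurable rules that may use the values of $h$ seen so far, internal randomness, and the value of $a$. Its **cost** is the index of the first point at which $h\le\min_L h+\varepsilon$. The **smoothed complexity** and the **exponent** of a perturbation are

$$N(\varepsilon)=\inf_{\text{algorithms}}\ \sup_{[f]\le1}\ \mathbb E\,[\text{cost on } f+g_a],\qquad \theta=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)},$$

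where $a$ has law $\nu$.

This definition is generous to the algorithm, which strengthens the lower bounds. The algorithm used for the upper bounds knows nothing of the perturbation beyond $[g_a]\le1/2$, and certifies its answer. Since $N$ is monotone, it suffices to consider $\varepsilon=2^{-T}$ for integers $T\ge1$.

**Definition 3** The **near-optimal set** of $h$ at level $t\ge0$ is $L_t(h)=\{x\in L\mid h(x)\le\min_Lh+t\}$. We write

$$v(h,t)=\lambda(L_t(h)),\qquad V(t)=\sup_{f}\ \mathbb E\,v(f+g_a,t),$$

where the supremum is over all continuous $f$ on $L$.

For $x\in L$ and $0<r\le1$, the set $x+r(L-x)$ lies in $L$, lies within distance $r$ of $x$, and has $\lambda$-measure $r^n$. Taking $x$ to be a minimizer gives

$$v(h,t)\ge t^D\qquad\text{if } [h]\le1 \text{ and } 0<t\le1. \tag{4}$$

**Lemma 1** *For every continuous $f$, there is a function $\bar f$ with $[\bar f]\le1/2$ such that $L_t(f+g_a)\subseteq L_t(\bar f+g_a)$ for all $a\in\Omega$ and $t\ge0$.*

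*Proof* Put $\varphi(a)=\min_L(f+g_a)$ and $\bar f(x)=\max_{a\in\Omega}(\varphi(a)-g_a(x))$. Then $[\bar f]\le1/2$ by (3), and $\varphi(a)\le\bar f+g_a\le f+g_a$. Hence $\bar f+g_a$ also has minimum $\varphi(a)$, and the inclusion follows. □

## 3 A Delaunay-based algorithm for Hölder functions

In this section, the positive constants $c$ and $C$ depend only on $L$, $\alpha$ and the tuning parameter $K$. In later sections they may also depend on the perturbation.

### 3.1 Counting the evaluations

Let $S^k\subset L$ be a finite set containing the vertices of $L$, and take a Delaunay triangulation of $S^k$. If its $i$th simplex has circumcenter $z_i$ and circumradius $R_i$, put $e_i^k(x)=R_i^2-\|x-z_i\|^2$. The **uncertainty function** $e^k$ of [5] equals $e_i^k$ on the $i$th simplex. It has the following properties:

$$e_i^k\le0\ \text{ on } S^k,\qquad e^k=\max_ie_i^k\ \text{ on } L,\qquad e^k(x)\ge\operatorname{dist}(x,S^k)^2. \tag{5}$$

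The first is the Delaunay property, and the second is Lemma 2 of [5]. For the third, write $x=\sum_j w_ju_j$ as a convex combination of the vertices $u_j$ of a simplex containing it; then $e^k(x)=\sum_jw_j\|u_j-x\|^2$.

We assume that $[h]\le3/2$. Any interpolation strategy may be used, provided that its interpolants satisfy a common bound $[p^k]\le K_p$. For instance, $p^k(x)=\min_{z\in S^k}\big(h(z)+\frac32\|x-z\|^\alpha\big)$ has $K_p=3/2$.

**Algorithm 1** *Fix $K\ge K_p+3/2$ and $\varepsilon>0$.*

0. *Evaluate $h$ on the set $S^0$ of vertices of $L$. Set $k=0$.*
1. *Form the interpolant $p^k$ and the uncertainty function $e^k$.*
2. *Find a minimizer $y_k$ of $s^k(x)=p^k(x)-K\,e^k(x)^{\alpha/2}$ over $L$.*
3. *Find a maximizer $x_k$ of $2\sqrt{e^k(x)}-\|x-y_k\|$ over $L$, and put $r_k=\sqrt{e^k(x_k)}$.*
4. *If $4Kr_k^\alpha\le\varepsilon$, stop and return the best point of $S^k$. Otherwise, evaluate $h(x_k)$, set $S^{k+1}=S^k\cup\{x_k\}$, increment $k$, and return to step 1.*

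The search function differs from that of [5] by the power $\alpha/2$. Step 3, modeled on Ekeland's principle [13], takes the place of the constraint projections used there.

**Lemma 2** *At every iteration, both $x_k$ and the best point of $S^k$ lie in $L_{\delta_k}(h)$, where $\delta_k=4Kr_k^\alpha$. If $r_k>0$, and $F$ is the face of $L$ (possibly $L$ itself) whose relative interior contains $x_k$, then $\|z-x_k\|>r_k/2$ for all $z\in S^k\cap F$.*

*Proof* The function $p^k-h$ vanishes on $S^k$ and has seminorm at most $K$. By (5), it follows that $s^k\le h\le s^k+2K(e^k)^{\alpha/2}$. Step 3 gives $\sqrt{e^k(y_k)}\le r_k$ and $\|x_k-y_k\|\le2r_k$. Hence

$$h(y_k)\le\min_Lh+2Kr_k^\alpha.$$

Both $x_k$ and the datapoint nearest to $y_k$ are within $2r_k$ of $y_k$. Their values therefore exceed $h(y_k)$ by at most $3r_k^\alpha\le2Kr_k^\alpha$, which proves the first claim.

Let $e_i^k$ belong to a simplex containing $x_k$. By (5), step 3 and the triangle inequality,

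$$e_i^k(x)\le e^k(x)\le\big(r_k+\tfrac12\|x-x_k\|\big)^2\qquad\text{for } x\in L,$$

with equality at $x_k$. Thus, the derivative of $e_i^k$ at $x_k$ in any unit direction parallel to $F$ is at most $r_k$ in absolute value. For $z\in S^k\cap F$, this gives

$$0\ge e_i^k(z)\ge r_k^2-r_k\|z-x_k\|-\|z-x_k\|^2,$$

which is impossible if $\|z-x_k\|\le r_k/2$. □

**Lemma 3** *For $\varepsilon=2^{-T}$, Algorithm 1 returns a point of $L_\varepsilon(h)$ after at most*

$$C\Big(1+\sum_{j=1}^T2^{jD}\,v(h,2^{-j})\Big)$$

*evaluations.*

*Proof* Correctness follows from Lemma 2. Every evaluated point $x_k$ has $\delta_k>\varepsilon$.

Fix a face $F$ and a level $t=2^{-j}$ with $1\le j\le T$. Consider the evaluated points in the relative interior of $F$ for which $t/4<\delta_k\le t/2$. Put $r=(t/(16K))^{1/\alpha}$. By Lemma 2, these points lie in $L_{t/2}(h)$ and are more than $r/2$ apart. The sets $x_k+\frac r4(L-x_k)$ are therefore disjoint. They lie in $L_t(h)$, because $\frac32r^\alpha\le t/2$. Hence there are at most $(4/r)^n\,v(h,t)=Ct^{-D}v(h,t)$ such points.

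The same packing argument, with $t=1$, bounds the number of points with $\delta_k>1/4$ by a constant. Summing over faces and levels completes the proof. □

Counts of this type are standard for Lipschitz methods [2,17].

### 3.2 Near-optimality of Algorithm 1

**Theorem 1** *Take any perturbation, and put $M_j=2^{jD}V(2^{-j})$. Then, for all $T\ge1$,*

$$\frac cT\max_{1\le j\le T}M_j\ \le\ N(2^{-T})\ \le\ C\sum_{j=1}^TM_j. \tag{6}$$

*The right-hand side bounds the expected number of evaluations of Algorithm 1 for every $f$ with $[f]\le1$. In particular, this number is at most $CT^2N(2^{-T})$.*

*Proof* By (4), $M_j\ge1$, so the upper bound follows from Lemma 3.

For the lower bound, we use a randomized form of the classical hidden-well argument [18]. Fix $t=2^{-j}$ with $j\le T$. By Lemma 1, there is an $f_0$ with $[f_0]\le1/2$ such that $v_a=v(f_0+g_a,t)$ has mean at least $V(t)/2$. Put $Q=\sup_{w>0}w\,\mathbb P(v_a\ge w)$. By (4), $t^D\le v_a\le1$. Thus $Q\ge t^D$, and

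$$\tfrac12V(t)\le t^D+\int_{t^D}^1\frac Qw\,dw\le(1+Dj)\,Q. \tag{7}$$

Fix $w>0$. Let $\Pi$ be a Poisson process on $L$ with intensity measure $\lambda/w$, independent of everything else, and define

$$\psi(x)=\max_{z\in\Pi}\big(3t-\tfrac12\|x-z\|^\alpha\big)_+,\qquad f=f_0-\psi,$$

with $\psi=0$ if $\Pi$ is empty. Then $[f]\le1$.

Now fix an algorithm, its internal randomness, and a value of $a$ with $v_a\ge w$. Consider the first $M=\lfloor c\,w\,t^{-D}\rfloor$ points that the algorithm evaluates when run on $f_0+g_a$. Let $U$ be the set of points of $L$ within distance $(6t)^{1/\alpha}$ of one of them. For $c$ small enough, $\lambda(U)\le w/2$. Hence, with probability at least $e^{-1/2}(1-e^{-1/2})>1/5$, the process $\Pi$ misses $U$ and meets $L_t(f_0+g_a)\setminus U$.

On this event, $\psi$ vanishes at those $M$ points, so the algorithm evaluates the same points when run on $f+g_a$. Moreover, $\min(f+g_a)\le\min(f_0+g_a)-2t$, so none of them lies in $L_t(f+g_a)$. The cost is therefore at least $M+1$.

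Averaging shows that, for some realization of $\Pi$, the expected cost is at least $\frac c5\,w\,\mathbb P(v_a\ge w)\,t^{-D}$. Thus $N(2^{-T})\ge N(t)\ge cQt^{-D}$, and (7) completes the proof. □

## 4 Bounding the volume from below

In this section, the perturbation has dimension at most $m>0$. We also take a continuous pseudometric $\varrho$ on $L$, with $(L,\varrho)$ of dimension at most $D'>0$, such that

$$|g_a(x)-g_a(x')-g_{a'}(x)+g_{a'}(x')|\le B_0\,\varrho(x,x')\,d(a,a'). \tag{8}$$

Two choices will be used:

- For any perturbation, $\varrho(x,x')=\|x-x'\|^\alpha$ and $D'=D$.
- For a linear perturbation with $m$ parameters, $\varrho(x,x')=\|\Phi(x)-\Phi(x')\|$ and $D'=m$.

### 4.1 A function whose minimizer is uniformly distributed

**Lemma 4** *There are a function $f_0$ with $[f_0]\le1/2$ and a random pair $(X,W)$, with $X$ of law $\lambda$ and $W$ of law $\nu$, such that $X$ is almost surely a global minimizer of $f_0+g_W$.*

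*Proof* We apply Kantorovich duality for a continuous cost on a product of compact metric spaces [22, Chap. 1], with cost $g_a(x)$. It provides a coupling $(X,W)$ of $\lambda$ and $\nu$, and continuous functions $f$ and $\varphi$, such that $f(x)+g_a(x)\ge\varphi(a)$ everywhere, with equality almost surely at $(X,W)$. Thus $X\in L_0(f+g_W)$. Take $f_0=\bar f$ from Lemma 1. □

We fix this $f_0$, and define

$$J_i=\mathbb E\,\log\frac1{v(f_0+g_W,\,2^{-i})}. \tag{9}$$

The sequence $J_i$ is nondecreasing. By (4) and Jensen's inequality,

$$0\le J_i\le Di,\qquad\log M_i\ge Di-J_i. \tag{10}$$

To bound $J_i$ from above, we replace $X$ by a point that is still nearly optimal but depends on $W$ much more weakly.

### 4.2 Resampling one scale at a time

Fix $T$. For $1\le j\le T$, choose a maximal $2^{-j}$-separated subset $Z_j$ of $(L,\varrho)$. Map each point of $L$ to a nearest point of $Z_T$, and each point of $Z_{j+1}$ to a nearest point of $Z_j$, breaking ties in a fixed order. Let $\mathcal P_j$ be the partition of $L$ into the nonempty fibers of the composite map to $Z_j$, and let $\mathcal P_0=\{L\}$. These Borel partitions are nested. For $j\ge1$, the cells of $\mathcal P_j$ have diameter at most $4\cdot2^{-j}$.

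Construct partitions $\mathcal Q_0,\dots,\mathcal Q_T$ of $\Omega$ in the same way. Then, uniformly in $T$,

$$\log\#\mathcal P_j\le D'j+o(j),\qquad\log\#\mathcal Q_l\le ml+o(l). \tag{11}$$

By (8), there is a constant $B\ge1$, independent of $T$, such that

$$|g_a(x)-g_a(x')-g_{a'}(x)+g_{a'}(x')|\le B\,2^{-j-l} \tag{12}$$

whenever $x,x'$ share a cell of $\mathcal P_j$ and $a,a'$ share a cell of $\mathcal Q_l$, for $0\le j,l\le T$.

Let $X_j\in\mathcal P_j$ and $W_l\in\mathcal Q_l$ be the cells containing $X$ and $W$. For $1\le j,l\le T$, consider the conditional mutual information

$$\Gamma_{jl}=I(X_j;W_l\mid X_{j-1},W_{l-1})\ge0.$$

Since the partitions are nested, the chain rule [11, Chap. 2] gives

$$I(X_j;W_l\mid X_{j-1})=\sum_{l'\le l}\Gamma_{jl'},\qquad I(X_j;W_l)=\sum_{j'\le j}\ \sum_{l'\le l}\Gamma_{j'l'}. \tag{13}$$

We will need the sums of $\Gamma$ over triangles:

$$I_\tau=\sum_{j+l\le\tau}\Gamma_{jl}.$$

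**Lemma 5** *For each $1\le\tau\le T$, there is a random point $X'$, whose conditional law given $W$ has a density $\rho(\cdot\mid W)$ with respect to $\lambda$, such that*

$$\mathbb E\Big[(f_0+g_W)(X')-\min_L(f_0+g_W)\Big]\le6B\tau2^{-\tau}, \tag{14a}$$

$$\mathbb E\,\log\rho(X'\mid W)=I_\tau. \tag{14b}$$

*Proof* Given $W$, set $X_0'=L$. For $j=1,\dots,\tau$, use fresh randomness to draw the cell $X_j'$ from the conditional law of $X_j$ given $(X_{j-1},W_{\tau-j})$, evaluated at $(X'_{j-1},W_{\tau-j})$. Finally, draw $X'$ from $\lambda$ conditioned on the cell $X'_\tau$.

We claim that

$$(X_j',W_{\tau-j})\ \text{ has the same law as }\ (X_j,W_{\tau-j}),\qquad0\le j\le\tau. \tag{15}$$

This is trivial for $j=0$. Suppose that it holds for $j-1$. Since $W_{\tau-j+1}$ determines $W_{\tau-j}$, the pairs $(X'_{j-1},W_{\tau-j})$ and $(X_{j-1},W_{\tau-j})$ have the same law. The same transition kernel is then applied to both, which proves (15). The argument also shows that conditioning events of probability zero almost surely do not arise. Taking $j=\tau$ shows that $X'$ has law $\lambda$.

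To prove (14a), choose a representative in every cell, and denote those of $X_j$ and $W_l$ by $\hat X_j$ and $\hat W_l$. Then

$$g_W(X)=g_W(\hat X_0)+\sum_{j=1}^\tau\big(g_W(\hat X_j)-g_W(\hat X_{j-1})\big)+\big(g_W(X)-g_W(\hat X_\tau)\big).$$

In the $j$th term of the sum, replace $W$ by $\hat W_{\tau-j}$. Both $\hat X_j$ and $\hat X_{j-1}$ lie in the cell $X_{j-1}$, so by (12) the error is at most $2B2^{-\tau}$. In the last term, replace $W$ by $\hat W_0$, with error at most $B2^{-\tau}$.

Thus, up to an error of $3B\tau2^{-\tau}$, the quantity $g_W(X)$ is the sum of a function of $W$ alone, a function of $X$ alone, and functions of the pairs $(X_j,W_{\tau-j})$. The same decomposition applies to $g_W(X')$. By (15), corresponding terms have equal expectations. Hence

$$|\mathbb E\,g_W(X')-\mathbb E\,g_W(X)|\le6B\tau2^{-\tau}.$$

Since $\mathbb Ef_0(X')=\mathbb Ef_0(X)$ and $X$ is a minimizer, (14a) follows.

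To prove (14b), let $x$ lie in the cells $C_j\in\mathcal P_j$, and let $a$ lie in the cells $E_l\in\mathcal Q_l$. By construction,

$$\rho(x\mid a)=\prod_{j=1}^\tau\frac{\mathbb P(X_j=C_j\mid X_{j-1}=C_{j-1},\,W_{\tau-j}=E_{\tau-j})}{\mathbb P(X_j=C_j\mid X_{j-1}=C_{j-1})},$$

because the denominators multiply to $\lambda(C_\tau)$. The $j$th factor depends only on $(C_j,E_{\tau-j})$. By (15), its expected logarithm at $(X',W)$ is $I(X_j;W_{\tau-j}\mid X_{j-1})$. Summing over $j$ and using (13) gives (14b). □

*Remark 1* Resampling an optimal coupling within cells of a single size is the block approximation of [7]. Together with related quantization arguments, it is used to estimate entropic transport costs [8,12]. Lemma 5 instead preserves the coupling at all pairs of scales whose product is $2^{-\tau}$.

### 4.3 Summing over accuracies

The two dimensions constrain the row sums and the column sums of $\Gamma$. The next lemma uses both constraints at once.

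**Lemma 6** *If $T_1,T_2$ are nonnegative integers with $T_1+T_2=T$, then*

$$\sum_{\tau=1}^TI_\tau\le\sum_{i=1}^{T_1}\log\#\mathcal P_i+\sum_{i=1}^{T_2}\log\#\mathcal Q_i.$$

*Proof* We have

$$\sum_{\tau=1}^TI_\tau=\sum_{j,l}(T+1-j-l)_+\,\Gamma_{jl}\le\sum_{j,l}\big((T_1+1-j)_++(T_2+1-l)_+\big)\Gamma_{jl}.$$

By (13), the right-hand side equals $\sum_{i\le T_1}I(X_i;W_T)+\sum_{i\le T_2}I(X_T;W_i)$. A mutual information is at most the logarithm of the number of values of either variable. □

**Theorem 2** *Under the assumptions of this section, the function $f_0$ of Lemma 4 satisfies*

$$\sum_{i=1}^TJ_i\le\Big(\frac\kappa2+o(1)\Big)T^2\quad\text{as } T\to\infty,\qquad\text{where }\ \kappa=\frac{mD'}{m+D'}. \tag{16}$$

*Proof* Put $s=\lceil\log(6BT^2)\rceil$. For $1\le i\le T-s$, apply Lemma 5 with $\tau=i+s$. Write $v_a=v(f_0+g_a,2^{-i})$, and let $\pi_a$ be the conditional probability, given $W=a$, that $X'\in L_{2^{-i}}(f_0+g_a)$. By (14a) and Markov's inequality,

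$$\mathbb E(1-\pi_W)\le6BT2^{-s}\le1/T.$$

The log-sum inequality, applied to the near-optimal set and its complement, gives

$$\int\rho(x\mid a)\log\rho(x\mid a)\,d\lambda(x)\ge\pi_a\log\frac{\pi_a}{v_a}+(1-\pi_a)\log\frac{1-\pi_a}{1-v_a}\ge\pi_a\log\frac1{v_a}-1.$$

Taking expectations, and using (14b) and $\log(1/v_a)\le Di$, we obtain

$$J_i\le I_{i+s}+1+Di\;\mathbb E(1-\pi_W)\le I_{i+s}+1+D.$$

At most $s$ indices $i\le T$ remain, and each has $J_i\le DT$. Hence

$$\sum_{i=1}^TJ_i\le\sum_{\tau=1}^TI_\tau+O(T\log T).$$

By Lemma 6 and (11), the right-hand side is at most $\frac12D'T_1^2+\frac12mT_2^2+o(T^2)$. The choice $T_1=\lfloor mT/(m+D')\rfloor$ gives (16). □

## 5 Bounding the volume from above

We now construct perturbations $a^T\Phi(x)$, with $a\in\mathbb R^q$, for which the constant $\kappa$ in (16) is attained. The construction ensures that neither $\Phi(x)$ nor $a$ is likely to fall in a parallelepiped of small volume, whatever its shape. Conditions of this kind were introduced by Oberlin [19].

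### 5.1 A volume inequality

For a compact set $G\subset\mathbb R^q$, define

$$G^+=\Big\{\frac u2+\frac{u_0+\dots+u_q}{2(q+1)}\ \Big|\ u,u_0,\dots,u_q\in G\Big\}.$$

If $G$ is convex, then $G^+=G$.

**Lemma 7** *Let $\Phi:L\to\mathbb R^q$ be continuous, let $G\subset\mathbb R^q$ be compact with $|G|>0$, and let $\beta,\gamma\in(0,1]$ and $\Lambda\ge1$. Assume that, for every parallelepiped $R$ of positive volume,*

$$\lambda(\Phi^{-1}R)\le\Lambda|R|^\gamma, \tag{17a}$$

$$|G\cap R|\le\Lambda|G|\,|R|^\beta,\qquad|G^+|\le\Lambda|G|. \tag{17b}$$

*Then, for every continuous $f$ and every $t>0$,*

$$\frac1{|G|}\int_Gv(f+a^T\Phi,t)\,da\le C\Lambda^2\,t^{\,q\beta\gamma/(\beta+\gamma)},$$

*where $C$ depends only on $q$.*

*Proof* For $x\in L$ and $a\in\mathbb R^q$, put

$$H(x,a)=f(x)+a^T\Phi(x)-\min_L(f+a^T\Phi).$$

This function is continuous, nonnegative, and convex in $a$. Write $v_a=v(f+a^T\Phi,t)$, and define

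$$P_x=\{a\in G\mid H(x,a)\le t\},\qquad\mu(x)=|P_x|/|G|.$$

By Fubini's theorem, the quantity to be bounded is $\int\mu\,d\lambda$.

Fix $x$ with $\mu(x)>0$. Choose $u_0,\dots,u_q\in P_x$ to maximize $\delta=|\det(u_1-u_0,\dots,u_q-u_0)|$; then $\delta>0$. By Cramer's rule and maximality, $P_x$ lies in the parallelepiped $u_0+\sum_{i\ge1}[-1,1](u_i-u_0)$. Hence

$$\mu(x)\le\Lambda(2^q\delta)^\beta. \tag{18}$$

Let $\bar u$ be the centroid of $u_0,\dots,u_q$. For $u\in P_x$, put $a'=(u+\bar u)/2$ and $a_i=(u+u_i)/2$. By convexity, $H(x,\cdot)\le t$ at all of these points. Suppose that $H(x',a')\le t$, and put $z=\Phi(x')-\Phi(x)$. Then

$$\tfrac12(u_i-\bar u)^Tz=H(x',a_i)-H(x,a_i)-H(x',a')+H(x,a')\ge-2t.$$

The $q+1$ numbers $(u_i-\bar u)^Tz$ sum to zero, so they all lie in $[-4t,4qt]$. Thus $|(u_i-u_0)^Tz|\le4(q+1)t$ for $1\le i\le q$. This confines $\Phi(x')$ to a parallelepiped of volume $(8(q+1)t)^q/\delta$, and (17a) gives

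$$v_{a'}\le\Lambda\big((8(q+1)t)^q/\delta\big)^\gamma. \tag{19}$$

Eliminating $\delta$ between (18) and (19) yields

$$v_{a'}^{\,\beta}\,\mu(x)^\gamma\le w^{\beta+\gamma},\qquad\text{where }\ w=\Lambda\,(16(q+1)t)^{q\beta\gamma/(\beta+\gamma)}.$$

Consequently, if $\mu(x)>w$, then $v_{a'}\le w$ throughout the set $(P_x+\bar u)/2$. This set lies in $G^+$ and has volume $2^{-q}|G|\mu(x)$.

Now consider

$$\{(x,a)\in L\times G^+\mid H(x,a)\le t,\ v_a\le w\}.$$

Integrating first in $x$ shows that this set has measure at most $w|G^+|\le w\Lambda|G|$. Integrating first in $a$ shows that its measure is at least $2^{-q}|G|\int_{\mu>w}\mu\,d\lambda$. Therefore $\int\mu\,d\lambda\le(1+2^q\Lambda)w$. □

A related pairing of primal and dual volumes is used for polytope approximation in [1].

### 5.2 Choosing the functions

Let $\chi(x)=(1-\|x\|_\infty)_+$, and let the vectors $\xi_{j,z}$ be independent and uniform on $[-1,1]^q$. Consider the multiscale series

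$$\Xi(x)=\sum_{j\ge1}j^{-2}\,2^{-\alpha j}\sum_{z\in\mathbb Z^n}\xi_{j,z}\,\chi(2^jx-z). \tag{20}$$

The $j$th inner sum is bounded by $C$ and has Lipschitz constant at most $C2^j$, so its Hölder seminorm is at most $C2^{\alpha j}$. Hence $\Xi$ is bounded and $\alpha$-Hölder, with deterministic constants. The series is drawn once, and is then a fixed part of the perturbation.

**Lemma 8** *Let $\Phi^0:L\to\mathbb R^q$ be $\alpha$-Hölder, and put $\Phi=\Phi^0+\Xi$. Almost surely, for every $0<\gamma<\min(1,D/q)$, there is a $\Lambda$ such that (17a) holds for all parallelepipeds of positive volume.*

*Proof* We use a moment estimate of the type familiar from local nondeterminism [4]. Fix $\gamma<\gamma'<\min(1,D/q)$, and choose $\alpha'>\alpha$ with $\alpha'q\gamma'<n$.

Let $R$ be a rectangular box, of any orientation, with sides $w_1,\dots,w_q$. If $\xi$ is uniform on $[-1,1]^q$, then for all $y\in\mathbb R^q$ and $s>0$,

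$$\mathbb P(y+s\xi\in R)\le C\prod_{i=1}^q\min(1,w_i/s)\le C\,(|R|/s^q)^{\gamma'}. \tag{21}$$

Take distinct points $x_1,\dots,x_M\in L$. Put $r_1=1$, and $r_l=\min_{i<l}\|x_l-x_i\|_\infty$ for $l\ge2$. For a given $l$, let $j\ge1$ be the least integer with $2^{1-j}\le r_l$, and choose $z$ with $\chi(2^jx_l-z)\ge1/2$. This term of (20) vanishes at $x_1,\dots,x_{l-1}$. Its coefficient $\xi_{j,z}$ enters $\Phi(x_l)$ with a multiplier of at least $\frac12j^{-2}2^{-\alpha j}\ge c\,r_l^{\alpha'}$.

Condition on all other coefficients and apply (21). Doing so successively for $l=M,\dots,1$ gives

$$\mathbb P\big(\Phi(x_1),\dots,\Phi(x_M)\in R\big)\le\prod_{l=1}^MC\,|R|^{\gamma'}\,r_l^{-\alpha'q\gamma'}.$$

Since $\alpha'q\gamma'<n$, the integral of $r_l^{-\alpha'q\gamma'}$ over $x_l$ is at most $Cl$, whatever the earlier points. Integrating over $x_M,\dots,x_1$, we obtain

$$\mathbb E\,\lambda(\Phi^{-1}R)^M\le C_M|R|^{\gamma'M}. \tag{22}$$

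It remains to treat all parallelepipeds at once. The values of $\Phi$ lie in a fixed ball. By John's ellipsoid theorem, a convex subset of this ball with volume at most $2^{-i}$ lies in a box with sides at most $C$ and volume at most $C2^{-i}$. Round the center, the orthonormal axes and the sides of this box to precision $2^{-i}$, and lengthen every side by $C2^{-i}$, so that the new box contains the old one. Since the sides are bounded, the volume remains $O(2^{-i})$.

This produces a deterministic family of at most $2^{Ci}$ boxes. By (22), the probability that one of them has $\lambda(\Phi^{-1}R)>2^{-\gamma i}$ is at most $C_M2^{Ci-(\gamma'-\gamma)Mi}$. For large $M$, this is summable in $i$.

By the Borel–Cantelli lemma, almost surely, for all large $i$, every parallelepiped with $|R|\le2^{-i}$ has $\lambda(\Phi^{-1}R)\le2^{-\gamma i}$. This gives (17a). Finally, let $\gamma$ increase along a countable sequence. □

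### 5.3 Choosing the coefficients

Fix $\beta\in(0,1]$. Divide the positive integers into the blocks $\{l^2+1,\dots,(l+1)^2\}$, for $l\ge0$. Call the first $n_l=\lceil\beta(2l+1)\rceil$ positions of each block **free**. The number $F(T)$ of free positions up to $T$ satisfies

$$F(T)=\beta T+O(\sqrt T). \tag{23}$$

Consider a random number in $[0,1]$ whose binary digits are independent and fair at the free positions, and zero elsewhere. Let $\nu_\beta$ be the law of $q$ independent copies of it. The support of $\nu_\beta$ is covered by $2^{qF(T)}$ cubes of side $2^{-T}$, and so has dimension at most $q\beta$. Note that $\nu_1$ is the uniform law on $[0,1]^q$.

For a perfect square $T$, let $E_T\subset[0,1]$ be the closed set obtained by declaring all positions after $T$ to be free as well. Put $G_T=E_T^q$.

**Lemma 9** *The set $G_T$ satisfies (17b) with $\Lambda=2^{O(\sqrt T)}$.*

*Proof* Under the uniform law on $E_T$, a dyadic interval of length $2^{-i}$ has mass at most $2^{-F(i)}$ if $i\le T$, and at most $2^{-F(T)-(i-T)}$ otherwise. By (23), every interval of length $r$ therefore has mass at most $2^{O(\sqrt T)}r^\beta$.

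A parallelepiped $R$ lies in an ellipsoid of volume $C|R|$. Write this ellipsoid as $\{y\mid\|U(y-y_0)\|\le1\}$, with $U$ lower triangular and $U_{ii}>0$. Within it, once the preceding coordinates are fixed, the $i$th coordinate lies in an interval of length $2/U_{ii}$. The product of these lengths is at most $C|R|$. Iterated integration gives the first bound in (17b).

For the second bound, note that $|E_T|=2^{F(T)-T}$, and that every point of $E_T$ has the form

$$\sum_{l<\sqrt T}k_l\,2^{-l^2-n_l}+u,\qquad k_l\in\{0,\dots,2^{n_l}-1\},\quad0\le u\le2^{-T}.$$

Put $q'=2(q+1)$. A sum of $q'$ such points has the same form, with $0\le k_l<q'2^{n_l}$ and $0\le u\le q'2^{-T}$. The set of these sums thus has measure at most $(q')^{\sqrt T+1}|E_T|$. Each coordinate of a point of $G_T^+$ is such a sum divided by $q'$, so $|G_T^+|\le2^{O(\sqrt T)}|G_T|$. □

**Theorem 3** *Let $\Phi:L\to\mathbb R^q$ be an $\alpha$-Hölder map satisfying the conclusion of Lemma 8. Let $a$ have law $\nu_\beta$, and let $\sigma>0$ be small enough that $g_a=\sigma a^T\Phi$ has $[g_a]\le1/2$ for all $a\in[0,1]^q$. Put $m=q\beta$ and $D'=\min(D,q)$. Then this perturbation has dimension at most $m$, and*

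$$V(t)\le t^{\kappa-o(1)}\quad\text{as } t\to0,\qquad\text{where }\ \kappa=\frac{mD'}{m+D'}. \tag{24}$$

*Proof* Take $\Omega$ to be the support of $\nu_\beta$, whose dimension was bounded above. Given a small $t$, let $T$ be the least perfect square with $2^{-T}\le t$.

Replace all digits of $a$ after position $T$ by independent fair digits. The resulting vector $a'$ is uniform on $G_T$, and $\|a-a'\|_\infty\le t$. Hence, for every continuous $f$,

$$v(f+\sigma a^T\Phi,\,t)\le v(f/\sigma+a'^T\Phi,\,Ct).$$

By Lemmas 7 and 9, for each $\gamma<D'/q$,

$$V(t)\le C_\gamma\,2^{O(\sqrt T)}\,t^{\,q\beta\gamma/(\beta+\gamma)}.$$

Here $2^{O(\sqrt T)}=t^{-o(1)}$, and the exponent of $t$ tends to $\kappa$ as $\gamma\to D'/q$. □

## 6 Results

The preceding sections are combined through the following lemma.

**Lemma 10** *Suppose that (16) holds for some $0<\kappa<D$. Then $\theta\ge D-\kappa$. If, in addition, $V(t)\le t^{\kappa-o(1)}$, then $N(\varepsilon)=\varepsilon^{-(D-\kappa)+o(1)}$.*

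*Proof* Put $\ell_i=\log N(2^{-i})$. By (6), (10) and (16),

$$\sum_{i=1}^T\ell_i\ge\tfrac12(D-\kappa)T^2-o(T^2). \tag{25}$$

Hence $\limsup_i\ell_i/i\ge D-\kappa$.

Under the additional assumption, (6) gives $\ell_i\le(D-\kappa)i+o(i)$. Fix $\eta\in(0,1)$, and subtract from (25) the terms with $i\le(1-\eta)T$. Since $\ell_i$ is nondecreasing,

$$(\eta T+1)\,\ell_T\ge\tfrac12(D-\kappa)\big(1-(1-\eta)^2\big)T^2-o(T^2).$$

Thus $\liminf_T\ell_T/T\ge(D-\kappa)(1-\eta/2)$. Now let $\eta\to0$. □

### 6.1 General perturbations

**Theorem 4** *Let $0<\alpha\le1$ and $D=n/\alpha$, and let $m>0$ be real.*

*(a) Every perturbation of dimension at most $m$, in the sense of Definition 1, satisfies*

$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{D^2}{D+m},\qquad\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{D^2}{D+2m}.$$

*(b) There are perturbations of dimension at most $m$, with $\sup_a[g_a]$ arbitrarily small, for which*

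$$N(\varepsilon)=\varepsilon^{-D^2/(D+m)+o(1)}.$$

*This rate is attained by Algorithm 1.*

*Proof* Put $\kappa=mD/(m+D)$, so that $D-\kappa=D^2/(D+m)$. The first bound in (a) follows from Theorem 2, with $D'=D$, and Lemma 10.

For (b), take an integer $q\ge\max(D,m)$, and put $\beta=m/q$. Theorems 2 and 3 then hold with the same $\kappa$, so Lemma 10 gives the rate. Algorithm 1 attains it by Theorem 1.

It remains to prove the second bound in (a). For given $T$, define $y\in[0,D]$ by

$$(D-y)T=\max_{1\le i\le T}(Di-J_i).$$

By (6) and (10), $\log N(2^{-T})\ge(D-y)T-O(\log T)$. It therefore suffices to show that $y\le2mD/(D+2m)+o(1)$. This is clear if $y\le\kappa$.

Otherwise, put $T'=\lceil yT/\kappa\rceil$, so that $T\le T'=O(T)$. We have $J_i\ge(Di-(D-y)T)_+$ for $i\le T$, and $J_i\ge J_T\ge yT$ for $i>T$. Applying (16) at $T'$ and dividing by $T^2$ gives

$$\frac{y^2}{2D}+\Big(\frac y\kappa-1\Big)y\le\frac{y^2}{2\kappa}+o(1).$$

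Since $y>\kappa$ and $1/\kappa=1/m+1/D$, it follows that $y\,(2/D+1/m)\le2+o(1)$, as required. □

### 6.2 Linear perturbations

**Theorem 5** *Let $0<\alpha\le1$ and $D=n/\alpha$. For a positive integer $m$, define*

$$\theta_m=\begin{cases}D-m/2,&m\le D,\\[2pt] D^2/(D+m),&m\ge D.\end{cases}$$

*(a) Every linear perturbation with $m$ parameters has exponent $\theta\ge\theta_m$, whatever the compactly supported law of the parameters.*

*(b) Let $\Phi^0:L\to\mathbb R^m$ be any $\alpha$-Hölder map, and let $a$ be uniform on $[0,1]^m$. For almost every series $\Xi$ in (20), with $q=m$, and every sufficiently small $\sigma>0$, the perturbation $g_a=\sigma a^T(\Phi^0+\Xi)$ has*

$$N(\varepsilon)=\varepsilon^{-\theta_m+o(1)}.$$

*This rate is attained by Algorithm 1.*

*Proof* For a linear perturbation, both pseudometrics of Sect. 4 are available. Thus, Theorem 2 holds with $D'=\min(D,m)$, for which $D-\kappa=\theta_m$. Lemma 10 gives (a). For (b), apply Lemma 8 and Theorem 3 with $q=m$ and $\beta=1$, followed by Lemma 10 and Theorem 1. □

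Since $\Phi^0$ is arbitrary, part (b) describes almost every family of $m$ Hölder functions, in the sense of prevalence [15]. Table 1 lists some values of $\theta_m$. Its first row has the Hölder exponent of the Weierstrass series used in [5].

**Table 1** The exponent $\theta_m$

| Function class | Unperturbed | $m=1$ | $m=2$ | $m=10$ | $m=90$ |
|---|---|---|---|---|---|
| $n=1$, $\alpha=\log_32$ | 1.58 | 1.08 | 0.70 | 0.22 | 0.03 |
| $n=2$, $\alpha=1$ | 2 | 1.5 | 1 | 0.33 | 0.04 |
| $n=10$, $\alpha=1$ | 10 | 9.5 | 9 | 5 | 1 |

*Remark 2* Smooth perturbations cannot attain $\theta_m$ when $m>n$. Suppose that the gradients $\nabla g_a$ have a common Lipschitz constant. Take $f=M\|x-x_0\|^2$, with $x_0$ in the interior of $L$ and $M$ large. Every minimizer $x^*$ of $f+g_a$ then lies at least a fixed distance from the boundary, and $f+g_a$ exceeds its minimum by at most $C\|x-x^*\|^2$. Hence $V(t)\ge ct^{n/2}$, and Theorem 1 gives $\theta\ge D-n/2$, regardless of the number of parameters. By Lemma 7, with $\Phi(x)=x$ and $\beta=\gamma=1$, a linear term with uniform coefficients attains this value.

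*Remark 3* The dependence on the amplitude follows by scaling. Multiplying a perturbation by $\sigma\le1$ replaces $V(t)$ by $V(t/\sigma)$, and leaves the constants in Theorem 1 unchanged. Take a perturbation from part (b) of either theorem, with exponent $\theta$, and rescale it in this way. For every $\eta>0$ and all $\varepsilon\le\sigma\le1$, Algorithm 1 then uses at most $C_\eta\,\sigma^{-D}(\sigma/\varepsilon)^{\theta+\eta}$ evaluations in expectation.

### 6.3 A single hard function

In Definition 2, the adversary may choose a different $f$ for each accuracy and each algorithm, and an expectation could be dominated by rare values of $a$. The large near-optimal sets behind the lower bounds do not depend on either feature. Define the **near-optimality dimension** of $h$, in volume form, by

$$\dim(h)=\limsup_{i\to\infty}\frac1i\log\big(2^{iD}\,v(h,2^{-i})\big).$$

**Corollary 1** *For every perturbation of dimension at most $m$, there is a single function $f_0$, with $[f_0]\le1/2$, such that*

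$$\mathbb E\,\dim(f_0+g_a)\ge\frac{D^2}{D+m}.$$

*For the perturbations constructed for part (b) of Theorems 4 and 5, every continuous $f$ has $\dim(f+g_a)\le\theta$ almost surely, and $\dim(f_0+g_a)=\theta$ almost surely.*

*Proof* Take $f_0$ from Lemma 4. By (4), the terms defining $\dim(f_0+g_a)$ lie in $[0,D]$. Their expectations are $D-J_i/i$. By (16), $\liminf_iJ_i/i\le\kappa$, so the reverse Fatou lemma gives $\mathbb E\dim(f_0+g_a)\ge D-\kappa$.

For the constructed perturbations, $\theta=D-\kappa$. By (24), Markov's inequality and the Borel–Cantelli lemma, $\dim(f+g_a)\le\theta$ almost surely for each $f$. Applied to $f_0$, this forces almost sure equality. □

## 7 Conclusions

We have determined how much a finite-dimensional random perturbation can lower the exponent of global derivative-free optimization of Hölder functions under linear constraints.

- Theorem 1 shows that one Delaunay-based algorithm is optimal, up to a squared logarithm, for every perturbation in the sense of Definition 1.
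- Theorem 4 shows that the best exponent for perturbations of dimension $m$ is $D^2/(D+m)$.
- Theorem 5 gives the best exponent for linear perturbations, and shows that almost every family attains it.

For Lipschitz functions, an exponent $\theta\in(0,n/2]$ can therefore be reached with $m$ random parameters if and only if $m\ge n^2/\theta-n$.

These results count function evaluations, with $n$, $m$ and $\alpha$ fixed as $\varepsilon\to0$. They do not bound the work of triangulating or of minimizing the search function, and the constants may grow exponentially with $n$ or faster. They concern Algorithm 1, and make no claim about the unmodified algorithms of [5]. We have not shown that the second bound in Theorem 4(a) is sharp. The corresponding law for functions with Hölder continuous gradients also remains open.
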